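# HOW FAR THE LINEALITY ASSUMPTION CAN BE WEAKENED IN THE ADMM FOR DIRECTIONAL STATIONARY SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pang and Tao compute blockwise directional stationary solutions of linearly coupled nonsmooth nonconvex programs by an alternating direction method with a fixed penalty parameter $\beta$. Their last block may be confined to a closed convex set $Y$, provided that its coupling matrix $B$ maps the lineality space of $Y$ onto the constraint space. We determine exactly which pairs $(B,Y)$ this method tolerates when the objective is continuous. The lineality assumption is necessary if the penalty threshold may depend only on the pair and on Lipschitz and strong convexity constants. If the threshold may also depend on a coercive instance and on a bound for nearly feasible starting points, the necessary and sufficient condition is a second-order smoothness of $Y$ relative to $B$. This condition holds for some sets without lines, including the standard semidefinite lifting. Whenever it fails, a single three-block instance has, for every large $\beta$, a two-cycle at distance more than $1/2$ from all blockwise directional stationary solutions. For nondegenerate pairs and suitably bounded runs, the same modulus of smoothness bounds the worst long-run infeasibility from above and below. For the epigraph of $|t|^{1+\alpha}$ with $0<\alpha<1$, coupled through $t$, both bounds have order $\beta^{-1/(1-\alpha)}$.

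**Key words.** alternating direction method of multipliers, directional stationarity, lineality space, constraint nondegeneracy, counterexamples

**AMS subject classifications.** 90C26, 65K05

## 1. Introduction.

Many convergence proofs for the nonconvex alternating direction method of multipliers (ADMM) use the augmented Lagrangian as a potential function [4, 6, 13]. The multiplier update increases this potential, and the increase is controlled through the optimality condition of the last primal block. That block is therefore usually taken to be smooth and unconstrained. Pang and Tao [8] allow it a private constraint. They study the problem

$$
\begin{array}{ll}
\text{minimize} & \theta(x,y)\triangleq\varphi(x,y)+H(x,y)-\displaystyle\sum_{i=1}^I\max_{1\le j\le J_i}g_{ij}(x^i)\\[2mm]
\text{subject to} & r(x,y)\triangleq b-\displaystyle\sum_{i=1}^IA^ix^i-By=0\in\mathbb R^\ell,\qquad (x,y)\in\mathbf X\triangleq\prod_{i=1}^IX^i\times Y.
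\end{array}\tag{1}
$$

Here the sets are closed and convex, $\varphi$ is smooth, $H$ is convex in each block, and the $g_{ij}$ are smooth and convex. Their algorithm, the BCDM-ADMM, combines block coordinate descent and multiplier updates with the $\varepsilon$-argmax technique of [7]. For large $\beta$ its accumulation points are blockwise directional stationary under an assumption equivalent to

$$B\,L_Y=\mathbb R^\ell,\tag{A2}$$

where $L_Y$ is the lineality space of $Y$. The concluding section of [8] identifies (A2) as the obstacle to further extensions.

We fix an arbitrary pair $(B,Y)$ and ask when the algorithm works for all choices of the remaining data. The objective is assumed continuous throughout. There are three results.

First, the theorem of [8] cannot be extended to any further pair if its penalty threshold is to remain uniform. Whenever (A2) fails, each $\beta\ge1$ admits a two-block instance, with Lipschitz and strong convexity constants equal to one, on which *every* run has an infeasible accumulation point (Theorem 6.2).

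Second, if the threshold may depend on the instance, (A2) can be weakened, and we find the exact limit. Assumption (A2) lets one move from $y\in Y$ in two exactly opposite directions that change $By$ by $\pm h$. We call the pair *smooth* if there are two such moves of length $O(\|h\|)$ that are opposite up to an error $O(\|h\|^2)$, locally uniformly in $y$. For smooth pairs, coercive instances, and bounded, nearly feasible starting points, a large penalty makes all accumulation points stationary (Theorem 4.4). For every other pair, there is one coercive instance on which, for every large penalty, some such run never comes near a stationary solution (Theorem 5.2). This construction is the main contribution of the paper.

Third, for nondegenerate pairs and suitably bounded runs, we bound the worst long-run infeasibility in terms of the scale at which smoothness fails (Theorem 6.3).

The closest earlier work is that of Themelis and Patrinos [12]. For two blocks with a separable objective, they assume that the value function of one block, as a function of its image under the coupling matrix, has a Lipschitz gradient, and they derive tight penalty thresholds. Our smoothness condition is a geometric relative of that assumption. Particular examples in [13] and [3] show that smoothness and range conditions on the last block cannot simply be deleted. Our counterexamples are instead built over an arbitrary prescribed pair, which is what a characterization requires. Local convergence of the nonconvex ADMM is studied in [14], and two-block convergence to KKT points with a nonsmooth second block in [2]. The methods of [5, 15] avoid last-block conditions by changing the iteration, for objectives without concave kinks. We know of no earlier necessary and sufficient condition on a general convex set $Y$.

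## 2. Preliminaries.

Throughout, $\ell\ge1$ and $Y$ is nonempty, closed, and convex. Norms are Euclidean, $\mathbb B$ is the closed unit ball, $\mathcal N(y)$ is the normal cone of $Y$ at $y$, and $\Pi$ is the projection onto $Y$. We count $y$ as block $I+1$.

### 2.1. Directional stationarity.

Let $\theta_i'(x,y;\delta^i)$ be the directional derivative of $\theta$ in block $i$ with the other blocks fixed. Following [8, (2)], a feasible point is *blockwise directional stationary*, or *d-stationary* for short, if

$$\sum_{i=1}^{I+1}\theta_i'(x,y;\delta^i)\ge0\quad\text{whenever }(x,y)+\delta\text{ is feasible}.\tag{2}$$

### 2.2. Conditions on the last block.

A *chord* at $y\in Y$ over $h\in\mathbb R^\ell$ is a pair $(p_+,p_-)$ with $y+p_\pm\in Y$ and $Bp_\pm=\pm h$. Define

$$\rho(y,h)\triangleq\inf\left\{\|p_++p_-\|+\tfrac12\|p_+\|^2+\tfrac12\|p_-\|^2\right\}\in[0,\infty],$$

where the infimum is over all such chords. We call $(B,Y)$

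- *smooth* if for every $R$ there are $C,t_0>0$ such that $\rho(y,h)\le C\|h\|^2$ for all $y\in Y\cap R\mathbb B$ and $\|h\|\le t_0$;
- *nondegenerate* if, for every $y\in Y$, the inclusion $B^Td\in\mathcal N(y)-\mathcal N(y)$ implies $d=0$.

The second property is constraint nondegeneracy in the sense originating with Robinson [9], imposed at every point. The first controls multipliers through the following inequality.

**Lemma 2.1.** *Let $y,y'\in Y$, $B^Tz-q\in\mathcal N(y)$, and $B^Tz'-q'\in\mathcal N(y')$. Then, for every $h$,*

$$\langle z-z',\,h-B(y-y')\rangle\le\max(1,\|q'\|)\,\rho(y,h)+\|q-q'\|^2+\tfrac12\|y-y'\|^2.$$

*Proof.* Call the two normals $n$ and $n'$, and take a chord at $y$ over $h$. Adding $\langle n,p_+\rangle\le0$, $\langle n,y'-y\rangle\le0$, and $\langle n',y+p_--y'\rangle\le0$ gives

$$\langle n-n',\,p_+-(y-y')\rangle+\langle n',p_++p_-\rangle\le0.$$

Since $B(p_++p_-)=0$, this reads

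$$\langle z-z',h-B(y-y')\rangle\le\langle q-q',p_+\rangle-\langle q-q',y-y'\rangle+\langle q',p_++p_-\rangle.$$

Apply Young's inequality to the first two terms on the right and the Cauchy–Schwarz inequality to the third. Then take the infimum over chords. ∎

**Lemma 2.2.** *Assumption* (A2) *implies smoothness, and smoothness implies nondegeneracy. The three conditions coincide when $Y$ is a polyhedron or a cone. For a nondegenerate pair, the solutions $z$ of $B^Tz-q\in\mathcal N(y)$ stay bounded when $y$ and $q$ do.*

*Proof.* Under (A2), take $p_\pm=\pm p$, with $p\in L_Y$ depending linearly on $h$.

Suppose that the pair is smooth and $B^Td=n-n'$ with $n,n'\in\mathcal N(y)$. Apply Lemma 2.1 with $y'=y$, $z=d$, $z'=0$, and $q=q'=-n'$. It gives $\langle d,h\rangle\le O(\|h\|^2)$, so $d=0$.

At a point of a minimal face of a polyhedron, or at the origin of a cone, the normal cone spans $L_Y^\perp$. Nondegeneracy there says that $B^Td\in L_Y^\perp$ only for $d=0$, which is (A2).

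Finally, normalizing an unbounded sequence of solutions $z$ would give, in the limit, a unit vector $d$ and a point $y$ with $B^Td\in\mathcal N(y)$. ∎

**Example 1.** Suppose that near each of its points $y_0$, the set $Y$ has the form $\Xi^{-1}(Q)$, where $Q$ is any set, $\Xi$ has a Lipschitz derivative, and $(B,\Xi'(y_0))$ is surjective. Then $(B,Y)$ is smooth. Indeed, add linear coordinates to $(B,\Xi)$ to obtain a local $C^{1,1}$ diffeomorphism $T$, and put

$$y+p_\pm=T^{-1}\big(T(y)\pm(h,0,0)\big).$$

Taylor's formula gives $\rho(y,h)=O(\|h\|^2)$ near $y_0$, and compactness makes the bound uniform on bounded sets. One instance is the semidefinite lifting

$$Y=\{(U,Z):Z\succeq UU^T\},\qquad B(U,Z)=U,$$

with $\Xi(U,Z)=Z-UU^T$. Here $L_Y=\{0\}$, so (A2) fails. □

**Example 2.** Let $0<\alpha<1$, $f(t)=|t|^{1+\alpha}$, $Y_\alpha=\{y\in\mathbb R^2:y_2\ge f(y_1)\}$, and $B=(1,0)$. This pair is nondegenerate because $f$ is differentiable. The chords $p_\pm=(\pm h,\,f(y_1\pm h)-f(y_1))$ give $\rho(y,h)\le C_R|h|^{1+\alpha}$ for $\|y\|\le R$ and $|h|\le1$. On the other hand, $\rho(0,h)\ge2|h|^{1+\alpha}$. The pair is therefore not smooth. □

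### 2.3. Witnesses of failure.

For vectors $u$ and $d$, put

$$y^\pm=\Pi(u\pm B^Td),\qquad \bar y=\tfrac12(y^++y^-),\qquad w=\tfrac12(y^+-y^-),\qquad h(u,d)=Bw.\tag{3}$$

Thus $y^\pm$ are the responses of the last block to the multipliers $\pm d$, and

$$u-\bar y\pm(B^Td-w)\in\mathcal N(y^\pm).\tag{4}$$

Our counterexamples start from a choice of $(u,d)$ for which $\|h(u,d)\|$ is much smaller than $\|d\|$.

**Lemma 2.3.**

(a) *If* (A2) *fails, there are vectors $d$ of any prescribed positive norm with $\inf_u\|h(u,d)\|=0$.*

(b) *Let the pair be nondegenerate. For every $R$ there are $C,t_0>0$ with the following property. For $y\in Y\cap R\mathbb B$ and $\|h\|\le t_0$, there are $u,d$ of norm at most $C$ such that $h(u,d)=h$ and $\rho(y,h)\le2\langle d,h\rangle$.*

(c) *If the pair is not smooth, there is a bounded sequence $(u_k,d_k)$ with $d_k\ne0$ and $\|h(u_k,d_k)\|/\|d_k\|\to0$.*

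*Proof.* (a) Choose $d$ of the prescribed norm with $B^Td\in L_Y^\perp$. The set $Y_0=Y\cap L_Y^\perp$ contains no line, so it has an exposed point $y_0$ [10, Corollary 18.5.3 and Theorem 18.6]. Let $n\in L_Y^\perp$ be such that $y_0$ is the only maximizer of $\langle n,\cdot\rangle$ on $Y_0$. For $p=\pm B^Td$ and $\lambda>0$, the point $y_\lambda=\Pi(\lambda n+p)$ lies in $Y_0$ and satisfies

$$\tfrac12\|y_\lambda-p\|^2+\lambda\langle n,y_0-y_\lambda\rangle\le\tfrac12\|y_0-p\|^2.$$

Both terms on the left are nonnegative. Hence $y_\lambda$ is bounded and tends to $y_0$ as $\lambda\to\infty$. It follows that $h(\lambda n,d)\to0$.

(b) The convex set $BY$ is open, since a nonzero functional $d$ supporting it at $By$ would satisfy $B^Td\in\mathcal N(y)$. Some $t_0$-neighborhood of the compact set $B(Y\cap R\mathbb B)$ therefore lies in a polytope contained in $BY$. This polytope is the image of a bounded subset of $Y$. Thus $\rho(y,h)$ is uniformly bounded in the stated range, and it is attained at uniformly bounded chords $(p_+,p_-)$.

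Since $By\pm h\in\operatorname{int}BY$, the convex program defining $\rho$ has multipliers. That is, there are $z_\pm$ and $\xi\in\mathbb B$ such that

$$-\langle\xi,p_++p_-\rangle=\|p_++p_-\|,\qquad B^Tz_\pm+\xi-p_\pm\in\mathcal N(y+p_\pm).$$

The $z_\pm$ are uniformly bounded by Lemma 2.2. Set $d=\frac12(z_+-z_-)$ and $u=y+\xi+\frac12B^T(z_++z_-)$. Then $y^\pm=y+p_\pm$, so $h(u,d)=h$. Testing the two normals against the point $y$ gives

$$\|p_\pm\|^2-\langle\xi,p_\pm\rangle\le\pm\langle z_\pm,h\rangle.$$

Adding these inequalities yields $\rho(y,h)\le2\langle d,h\rangle$.

(c) If the pair is degenerate, write $2B^Td=n_+-n_-$ with $d\ne0$ and $n_\pm\in\mathcal N(y)$. Then $u=y+\frac12(n_++n_-)$ gives $h(u,d)=0$. Otherwise, choose bounded $y_k$ and nonzero $h_k\to0$ with $\rho(y_k,h_k)/\|h_k\|^2\to\infty$, and apply (b). ∎

## 3. The BCDM-ADMM.

Fix any $\varepsilon>0$ for the rest of the paper. Let

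$$\mathcal L_\beta(x,y,z)=\theta(x,y)+\langle z,r(x,y)\rangle+\tfrac\beta2\|r(x,y)\|^2,$$

and let $D_\psi(\xi,\xi')=\psi(\xi)-\psi(\xi')-\langle\nabla\psi(\xi'),\xi-\xi'\rangle$. An index $j$ is *$\varepsilon$-active* at $x^i$ if $g_{ij}(x^i)\ge\max_kg_{ik}(x^i)-\varepsilon$, and *active* if this holds with $\varepsilon=0$.

Iteration $\nu+1$ visits the blocks in order. At block $i\le I$, regard $\mathcal L_\beta$ as a function of that block, with all other variables at their latest values. Define $T_{ij}$ by linearizing $\varphi$ at $x^{\nu,i}$, replacing the $i$th maximum by $g_{ij}$, and adding $D_{\psi_i}(\cdot,x^{\nu,i})$. Define the convex function $Q_{ij}\ge T_{ij}$ by also linearizing $g_{ij}$ at $x^{\nu,i}$. For the last block, which has no maximum, the same construction gives a single convex function $Q_{I+1}$.

**Algorithm** ([8, Algorithm 1]). Start from $(x^0,y^0)\in\mathbf X$ and any $z^0$, and repeat these steps.

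1. For $i=1,\dots,I$, compute $\xi_j=\operatorname{argmin}_{X^i}Q_{ij}$ for each $j$ that is $\varepsilon$-active at $x^{\nu,i}$. Let $x^{\nu+1,i}$ be a candidate with the smallest value $T_{ij}(\xi_j)$.
2. Let $y^{\nu+1}=\operatorname{argmin}_YQ_{I+1}$.
3. Let $z^{\nu+1}=z^\nu+\beta r^{\nu+1}$, where $r^\nu=r(x^\nu,y^\nu)$.

A *run* is any resulting sequence. Steps 2 and 3 give, for $\nu\ge1$,

$$B^Tz^\nu-q^\nu\in\mathcal N(y^\nu),\tag{5}$$

where

$$q^\nu\triangleq\nabla_y\varphi(x^\nu,y^{\nu-1})+\nabla_yH(x^\nu,y^\nu)+\nabla\psi_{I+1}(y^\nu)-\nabla\psi_{I+1}(y^{\nu-1}).$$

All our counterexamples have $\varphi=0$, affine $g_{ij}$, and $\psi_i=\frac12\|\cdot\|^2$. In that case $Q_{ij}=T_{ij}$, and $\min_jT_{ij}$ is the *proximal block function* $\mathcal L_\beta+\frac12\|\cdot-x^{\nu,i}\|^2$. Step 1 returns a global minimizer of this function whenever some index that is active at a global minimizer is $\varepsilon$-active at $x^{\nu,i}$.

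### 3.1. A numerical example.

A nonnegative slack variable already causes failure. Consider

$$\text{minimize }-2|s|+|v|+\tfrac12(y+3)^2\quad\text{subject to }s-v-y=0,\quad |s|\le1,\quad |v|\le1,\quad y\ge0.$$

For every $\beta\ge\max(5,10/\varepsilon)$, substitution shows that the algorithm alternates between the two states

$$(s,v,y,z)=\pm\frac{\big(5\beta+8,\ \beta-4,\ 0,\ 2\beta^2+6\beta\big)}{2(\beta^2+2\beta+4)}.$$

As $\beta\to\infty$, the primal cycle shrinks to the origin. Yet the objective decreases from the origin with slope $-1$ along both feasible directions $\pm(1,1,0)$. Section 5 transfers this mechanism to every pair that is not smooth.

### 3.2. Assumptions.

We keep the labels of [8] and state the continuity of $H$ explicitly.

**(A0)** The function $\varphi$ is continuously differentiable, each $g_{ij}$ is convex and continuously differentiable, and $H$ is continuous on $\mathbf X$ and convex in each block. The gradients $\nabla\varphi$ and $\nabla_yH$ exist and are $L$-Lipschitz on $\mathbf X$.

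**(A1)** Each $\psi_i$ is continuously differentiable and $\sigma_i$-strongly convex, and $\nabla\psi_{I+1}$ is $L$-Lipschitz.

**(A3)** Each $\sigma_i$ exceeds the Lipschitz constant of the $i$th partial gradient of $\varphi$ by at least $\sigma>0$.

An *instance of type $(L,\sigma)$* is a feasible problem (1) over the given pair $(B,Y)$, together with functions $\psi_i$, satisfying these assumptions. As in [13], it is *coercive* if $\theta$ has bounded sublevel sets on the feasible set. The *size* of an iterate is

$$S^\nu\triangleq\max\left\{\|(x^\nu,y^\nu)\|,\ \|z^\nu\|,\ \sqrt\beta\,\|r^\nu\|\right\}.$$

For a feasible starting point, $S^0$ does not depend on $\beta$.

## 4. Convergence proof for smooth pairs.

Write $\mathcal L^\nu=\mathcal L_\beta(x^\nu,y^\nu,z^\nu)$ and $\Delta_\nu=\|(x^\nu,y^\nu)-(x^{\nu-1},y^{\nu-1})\|$. The first lemma is the descent estimate in the proof of [8, Lemma 4.2], with one further term retained.

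**Lemma 4.1.** *Every run satisfies*

$$\mathcal L^{\nu+1}-\mathcal L^\nu\le-\tfrac\sigma2\Delta_{\nu+1}^2-\tfrac\beta2\|B(y^{\nu+1}-y^\nu)\|^2+\beta\|r^{\nu+1}\|^2.$$

*Proof.* Let $k$ be the index selected in block $i$, and let $\mathcal L_{\rm new}$ be the value of $\mathcal L_\beta$ after that block is updated. By (A3), for every $\varepsilon$-active $j$ and every $\xi\in X^i$,

$$\mathcal L_{\rm new}+\tfrac\sigma2\|x^{\nu+1,i}-x^{\nu,i}\|^2\le T_{ik}(\xi_k)\le T_{ij}(\xi_j)\le Q_{ij}(\xi_j)\le Q_{ij}(\xi).\tag{6}$$

For active $j$ and $\xi=x^{\nu,i}$, the right side is the value of $\mathcal L_\beta$ before the update. The same argument applies to the last block. There, convexity of $Q_{I+1}-\frac\beta2\|B\cdot\|^2$ gives the stronger inequality

$$Q_{I+1}(y^{\nu+1})\le Q_{I+1}(y^\nu)-\tfrac\beta2\|B(y^{\nu+1}-y^\nu)\|^2.$$

The multiplier update adds $\beta\|r^{\nu+1}\|^2$. ∎

Set

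$$\Psi^\nu=\mathcal L^\nu+\tfrac\sigma8\Delta_\nu^2,\qquad C_L=18L^2+1,\qquad\lambda=3+16C_L/\sigma.$$

**Lemma 4.2.** *For $\nu\ge1$, one always has $\Psi^{\nu+1}-\Psi^\nu\le\beta\|r^{\nu+1}\|^2$. If $G\ge\max(1,\|q^\nu\|)$ and the vector $h=\lambda r^{\nu+1}$ satisfies*

$$\rho(y^{\nu+1},h)\le\frac{\beta}{2G\lambda^2}\|h\|^2,\tag{7}$$

*then*

$$\Psi^{\nu+1}-\Psi^\nu\le-\tfrac\sigma4\Delta_{\nu+1}^2-\beta\|r^{\nu+1}\|^2.\tag{8}$$

*Proof.* Put $r=r^{\nu+1}$, $E=\frac\beta2\|B(y^{\nu+1}-y^\nu)\|^2$, and $\Sigma=\Delta_{\nu+1}^2+\Delta_\nu^2$. Lemma 4.1 gives

$$\Psi^{\nu+1}-\Psi^\nu\le-\tfrac\sigma4\Delta_{\nu+1}^2-\left(E+\tfrac\sigma8\Sigma\right)+\beta\|r\|^2,$$

which proves the first claim. By (A0) and (A1), $\|q^{\nu+1}-q^\nu\|\le3L(\Delta_{\nu+1}+\Delta_\nu)$. Applying Lemma 2.1 to (5) at $\nu+1$ and $\nu$, and using (7), we get

$$\lambda\beta\|r\|^2\le\beta\langle r,B(y^{\nu+1}-y^\nu)\rangle+\tfrac\beta2\|r\|^2+C_L\Sigma\le\beta\|r\|^2+E+C_L\Sigma.$$

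By the choice of $\lambda$, this implies $2\beta\|r\|^2\le E+\frac\sigma8\Sigma$, and (8) follows. ∎

Smoothness is a local property, so we also need bounds on the iterates that do not depend on $\beta$.

**Lemma 4.3.** *Fix an instance over a nondegenerate pair. For every $R$ there is $\Gamma(R)\ge R$ such that, for all $\beta\ge1$, $S^\nu\le R$ implies $S^{\nu+1}\le\Gamma(R)$.*

*Proof.* Consider one block update, and suppose that the current point, the multiplier, and $\beta\|r\|^2$ are bounded independently of $\beta$. Let $t$ be the length of the step. The function $H$ decreases by at most $C(1+t)$. For $t\le1$ this follows from continuity on a compact set, and for $t>1$ it then follows from convexity along the step.

Comparing the selected convex model at its minimizer and at the old point now gives

$$\tfrac\sigma2t^2+\tfrac\beta2\|r_{\rm new}\|^2\le\tfrac\beta2\|r_{\rm old}\|^2+C'(1+t),$$

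with $C'$ independent of $\beta$. So $t$ and $\beta\|r_{\rm new}\|^2$ are bounded. Repeating the argument for all $I+1$ blocks bounds the new primal point, its scaled residual, and $q^{\nu+1}$. Finally, (5) and Lemma 2.2 bound $z^{\nu+1}$. ∎

**Theorem 4.4.** *Let $(B,Y)$ be smooth. For every coercive instance and every $R$, there is $\underline\beta$ such that the following holds for $\beta\ge\underline\beta$. Every run with $S^0\le R$ is bounded, and all its primal accumulation points are d-stationary.*

*Proof.* By Lemma 4.3, $S^1\le\Gamma(R)$. Hence $\Psi^1\le C_0$ for a constant $C_0$ independent of $\beta\ge1$. Choose $R_1\ge\Gamma(R)$ so that all feasible points with $\theta\le C_0$ have norm less than $R_1$. There are $G\ge1$ and $R_2\ge R_1$ such that $\|q^\nu\|\le G$ and $\|z^\nu\|\le R_2$ whenever the primal iterates $\nu-1$ and $\nu$ have norm at most $R_1$. Put $R_3=\Gamma(R_2)$. None of these constants depends on $\beta$.

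We show by induction that, for large $\beta$ and all $\nu\ge1$,

$$\|(x^\nu,y^\nu)\|\le R_1,\qquad S^\nu\le R_2,\qquad\Psi^\nu\le C_0.\tag{9}$$

This holds for $\nu=1$. Suppose it holds up to $\nu$. Then $S^{\nu+1}\le R_3$, and the multiplier update gives

$$\|r^{\nu+1}\|\le(R_2+R_3)/\beta.$$

Smoothness on $Y\cap R_3\mathbb B$ therefore gives (7) once $\beta$ exceeds a threshold independent of $\nu$. Thus (8) holds and $\Psi^{\nu+1}\le C_0$. In particular,

$$\theta(x^{\nu+1},y^{\nu+1})\le C_0+R_3\|r^{\nu+1}\|.$$

By compactness, there is $\eta>0$ such that every point of $\mathbf X\cap R_3\mathbb B$ with $\|r\|\le\eta$ and $\theta\le C_0+\eta$ has norm less than $R_1$. For large $\beta$ this applies to the new iterate. Consequently $\|z^{\nu+1}\|\le R_2$. Also $\sqrt\beta\|r^{\nu+1}\|\le R_2$ for large $\beta$, which completes the induction.

By (9), $\Psi^\nu$ is bounded below. Hence (8) gives $\Delta_\nu\to0$ and $r^\nu\to0$.

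The remaining step follows [8]. Let a subsequence converge to $(\bar x,\bar y,\bar z)$. An index $j$ that is active at $\bar x^i$ is eventually $\varepsilon$-active along the subsequence. Passing to the limit in (6) shows that $\bar x^i$ minimizes over $X^i$ the model $Q_{ij}$ formed at $(\bar x,\bar y,\bar z)$. The penalty and Bregman terms have zero derivative there. Taking the minimum over active $j$ gives

$$\theta_i'(\bar x,\bar y;\delta^i)\ge\langle\bar z,A^i\delta^i\rangle\quad\text{whenever }\bar x^i+\delta^i\in X^i.$$

The same inequality holds for the last block, with $B$ in place of $A^i$. For a feasible direction the right sides sum to zero, which proves (2). ∎

## 5. Cycling for all other pairs.

We first turn a witness $(u,d)$ into an exact cycle of a model problem. We then place such cycles, for all large $\beta$, inside one instance.

Use the notation (3), with $d\ne0$ and $h=h(u,d)$. Define $\zeta=3d$, $\bar c=\bar y+3(u-\bar y)$, and

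$$\bar v=\frac{(1-4/\beta)\zeta+2(\beta-1)h}{2\beta+6},\quad \bar s=\bar v+h+\frac{2\zeta}\beta,\quad \bar m=\zeta+2\beta h-2\bar v,\quad s_c=\bar s-\frac{2\bar m}{\beta+1}.\tag{10}$$

The vector $\bar v$ is chosen so that

$$2\bar m=\zeta+2\beta(\bar v+h)+2\bar s.\tag{11}$$

The model problem has blocks $s,v\in\mathbb R^\ell$ and $y\in Y$, with objective and residual

$$-2|\langle\bar m,s\rangle|+|\langle\bar m,v\rangle|+\tfrac12\|y-\bar c\|^2,\qquad r=s-v-B(y-\bar y).\tag{12}$$

**Lemma 5.1.** *There is an absolute constant $\eta_0\in(0,1)$ such that the following hold whenever $\beta\ge1/\eta_0$ and $\beta\|h\|\le\eta_0\|d\|$.*

(a) *Each of $\bar m$, $2\beta\bar v$, $\frac25\beta\bar s$, and $2\beta s_c$ is within $\|\zeta\|/4$ of $\zeta$.*

(b) *Successive minimization of the proximal block functions of* (12)*, followed by the multiplier update, exchanges the two states $(\pm\bar s,\pm\bar v,y^\pm,\pm\zeta)$. All these minimizers are unique.*

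*Proof.* Each vector in (a) has the form $a_1(\beta)\zeta+a_2(\beta)\beta h$, where $a_1(\beta)\to1$ and $a_2(\beta)$ stays bounded as $\beta\to\infty$. This proves (a). In particular, $\bar m$ has positive inner product with $\bar s$, $\bar v$, and $s_c$.

For (b), start from the minus state. The function to be minimized in $s$ is

$$-2|\langle\bar m,s\rangle|-\langle\zeta,s\rangle+\tfrac\beta2\|s+\bar v+h\|^2+\tfrac12\|s+\bar s\|^2.$$

By (10) and (11), its quadratic part has gradient $2\bar m$ at $\bar s$. Up to a constant, the function is therefore

$$-2|\langle\bar m,s\rangle|+\tfrac{\beta+1}2\|s-s_c\|^2.\tag{13}$$

Its two branches have minimizers $s_c\pm2\bar m/(\beta+1)$, with values $\mp2\langle\bar m,s_c\rangle-2\|\bar m\|^2/(\beta+1)$. So $\bar s$ is the unique minimizer of (13), and the minimum is negative.

The function to be minimized in $v$ is

$$|\langle\bar m,v\rangle|+\langle\zeta,v\rangle+\tfrac\beta2\|\bar s-v+h\|^2+\tfrac12\|v+\bar v\|^2.$$

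It is strongly convex, and its gradient at $\bar v$ is $\bar m-\zeta-2\beta h+2\bar v=0$.

At $(\bar s,\bar v,y^+)$ the residual is $2\zeta/\beta$. The negative gradient of the last proximal block function at $y^+$ is thus

$$B^T\zeta-(y^+-\bar c)-2w=3(u-\bar y+B^Td-w).$$

This vector lies in $\mathcal N(y^+)$ by (4). Hence $y^+$ is the minimizer, and the new multiplier is $\zeta$. Reversing the signs of $d$, $w$, $h$, $\zeta$, $\bar s$, $\bar v$, $\bar m$, and $s_c$ leaves (12) unchanged and gives the return step. ∎

Problem (12) depends on $\beta$. To remove this dependence, we make its coefficients into variables and hold them fixed by a nonseparable kink, using the familiar stalling of coordinate descent at such kinks (see [11]). One difficulty remains. For nondegenerate pairs the slope $\bar m$ tends to zero, so the limit of the cycles could be stationary. We add two affine pieces that create a descent direction at this limit but are never selected along a cycle.

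**Theorem 5.2.** *Suppose that $(B,Y)$ is not smooth. There are a coercive instance with three blocks and constants $R,\beta_0$ with the following property. For every $\beta\ge\beta_0$, the algorithm has a run of period two with $S^0\le R$ whose primal iterates are at distance more than $1/2$ from every d-stationary solution. The instance has $\varphi=0$, affine $g_{ij}$, and Euclidean Bregman functions, and the run does not depend on tie-breaking.*

*Proof.* **The parameter set.** Take the sequence of Lemma 2.3(c). After passing to a subsequence and renumbering, there is a unit vector $e$ such that

$$k\|h(u_k,d_k)\|\le\eta_0\|d_k\|,\qquad\big\|d_k/\|d_k\|-e\big\|\le\tfrac1{12}\qquad\text{for all }k.$$

Let $\Lambda=18\sup_k\|d_k\|$ and $\beta_0=\max(1/\eta_0,\,3\Lambda,\,2\Lambda^2/\varepsilon)$. For each $\beta\ge\beta_0$, form the vectors (10) from the witness with $k=\lceil\beta\rceil$.

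Each vector in Lemma 5.1(a) is within $\|\zeta\|/3$ of $\|\zeta\|e$. Since $\|\zeta\|\le\Lambda/6$, we obtain

$$\langle e,\bar m\rangle\ge\tfrac23\|\zeta\|,\quad\|\bar m\|\le\tfrac\Lambda4,\quad\langle e,\bar s\rangle\ge\tfrac12\|\bar s\|,\quad\max(\|\bar s\|,\|\bar v\|,\|s_c\|)\le\tfrac\Lambda\beta\le\tfrac13.\tag{14}$$

Put $\pi_\beta=(\bar m,\bar c,B\bar y,4\Lambda^2/\beta)$. These vectors form a bounded set. Let $P$ be the convex hull of its closure, which is compact. Every $\pi=(m,c,a,\kappa)\in P$ satisfies

$$0\le\langle e,m\rangle\le\Lambda/4,\qquad\text{and}\qquad\langle e,m\rangle=0\ \Longrightarrow\ \kappa=0.\tag{15}$$

To see the implication, consider a limit of vectors $\pi_\beta$. If the values of $\beta$ are bounded, only finitely many witnesses occur, so $\langle e,m\rangle>0$. If they are unbounded, then $\kappa=0$. Property (15) is preserved by convex combinations.

**The instance.** The blocks are $x^1=(s,\pi)\in\mathbb B\times P$, $x^2=(v,\pi')\in\mathbb B\times P$, and $y\in Y$. Write $m'$ for the first component of $\pi'$. The coupling constraint is $s+a-v-By=0$, and the objective is

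$$
\begin{aligned}
\theta={}&|\langle\Lambda e-2m',s\rangle|+|\langle m,v\rangle|+\tfrac12\|y-c\|^2+M\|\pi-\pi'\|\\
&-\max\big\{\Lambda|\langle e,s\rangle|,\ 2\Lambda|\langle e,s\rangle|-\kappa\big\}.
\end{aligned}\tag{16}
$$

The constant $M>2$ is fixed below. The first line is $H$. It is continuous and convex in each block, and $\nabla_yH=y-c$. The maximum is over four linear functions of $x^1$, and we take $J_2=1$ and $g_{21}=0$. The point with $s=v=0$, $\pi=\pi'=\pi_\beta$, and $y=\bar y$ is feasible. Thus (16) is a coercive instance.

**Every d-stationary solution has $\|s\|=1$ or $\|v\|=1$.** Consider a feasible point with $\|s\|<1$ and $\|v\|<1$. If $\pi\ne\pi'$, moving $\pi'$ toward $\pi$ is feasible and has derivative at most $(2-M)\|\pi-\pi'\|<0$.

If $\pi=\pi'$, move both $s$ and $v$ in the direction $e$ when $\langle e,s\rangle\ge0$, and in the direction $-e$ otherwise. Small moves of this kind are feasible. The first two terms of (16) have derivatives at most $\Lambda-2\langle e,m\rangle$ and $\langle e,m\rangle$. The maximum has derivative at least $\Lambda$, and exactly $2\Lambda$ if $\kappa=0$. The sum in (2) is therefore at most $-\langle e,m\rangle$. When $\langle e,m\rangle=0$, it is at most $-\Lambda$ by (15). In both cases (2) fails.

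**The cycle.** We claim that the algorithm exchanges the two states

$$x^1=(\pm\bar s,\pi_\beta),\qquad x^2=(\pm\bar v,\pi_\beta),\qquad y=y^\pm,\qquad z=\pm\zeta.\tag{17}$$

By symmetry it suffices to start from the minus state.

Extend the first proximal block function to all $s\in\mathbb R^\ell$ by the same formula. Compare a point $(s,\pi)\in\mathbb B\times P$ with $(s+a-B\bar y,\pi_\beta)$. The two points have the same residual, so their multiplier and penalty terms agree. At the second point, the terms $M\|\pi-\pi_\beta\|+\frac12\|\pi-\pi_\beta\|^2$ vanish. All remaining terms change by at most $C\|\pi-\pi_\beta\|$, because their arguments and coefficients lie in fixed bounded sets. The constant $C$ is independent of $\beta$ and $M$. Fix $M>\max(2,C)$.

It now suffices to show that, with $\pi=\pi_\beta$, the unique minimizer over $s\in\mathbb R^\ell$ is $\bar s$. Up to a constant, the function of $s$ is $\min(f_1,f_2)+\frac{\beta+1}2\|s-s_c\|^2$, where

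$$f_1(s)=|\langle\Lambda e-2\bar m,s\rangle|-\Lambda|\langle e,s\rangle|,\qquad f_2(s)=f_1(s)-\Lambda|\langle e,s\rangle|+4\Lambda^2/\beta.$$

The triangle inequality gives $f_1(s)\ge-2|\langle\bar m,s\rangle|$. Equality holds at $\bar s$, since (14) gives $\langle\Lambda e-2\bar m,\bar s\rangle\ge0$. By (13), the $f_1$ branch has the unique minimizer $\bar s$ and a negative minimum. The other branch is positive, because

$$f_2(s)+\tfrac{\beta+1}2\|s-s_c\|^2\ge\frac{4\Lambda^2}\beta-2\Lambda\|s_c\|-\frac{2\Lambda^2}{\beta+1}>0.$$

So $(\bar s,\pi_\beta)$ is the unique minimizer of the first proximal block function.

At $(\pm\bar s,\pi_\beta)$, the maximum in (16) equals $\Lambda\langle e,\bar s\rangle$. The piece $\Lambda\langle e,s\rangle$ is thus active at the minimizer, and its gap at the old point is at most $2\Lambda^2/\beta\le\varepsilon$. Step 1 therefore returns this minimizer.

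In the second block, the minimizations over $v$ and $\pi'$ separate. Since $M>2$ and $\|\bar s\|\le1$, we get $\pi'=\pi_\beta$. The updates of $v$, $y$, and $z$ are then those of Lemma 5.1. This proves the claim.

The states (17) are bounded uniformly in $\beta$, and they satisfy $\beta\|r\|=2\|\zeta\|$. Hence their sizes are uniformly bounded. By (14), their primal parts are at distance at least $2/3$ from every point with $\|s\|=1$ or $\|v\|=1$. ∎

Theorems 4.4 and 5.2 give the characterization. They also show that asking only for approximate success admits no additional pairs.

**Corollary 5.3.** *The following statements are equivalent.*

(a) *The pair $(B,Y)$ is smooth.*

(b) *For every coercive instance, every $R$, and all sufficiently large $\beta$, every run with $S^0\le R$ is bounded and has only d-stationary primal accumulation points.*

(c) *For every coercive instance and every $R$, there are arbitrarily large $\beta$ for which every run with $S^0\le R$ comes within distance $1/2$ of a d-stationary solution at least once.*

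## 6. Persistent infeasibility.

The cycles above use particular starting points. If the instance may depend on $\beta$, failure can be forced from every starting point with only two blocks. Given a witness $(u,d)$ with $d\ne0$, put $K=\|d\|$, $e=d/K$, and $\tau=K/(4\beta)$. Consider

$$\text{minimize }-\tfrac K2|s|+\tfrac12\|y-u\|^2\quad\text{subject to }se-B(y-\bar y)=0,\quad s\in[-\tau,\tau],\quad y\in Y.\tag{18}$$

With Euclidean Bregman functions, this is a coercive instance of type $(1,1)$.

**Proposition 6.1.** *Suppose that $\beta\ge1$, $32\beta\|h(u,d)\|\le K$, and $K^2\le4\beta\varepsilon$. Then every run on* (18) *has an infeasible primal accumulation point and satisfies*

$$\liminf_{N\to\infty}\frac1N\sum_{\nu=1}^N\|r^\nu\|\ge\frac K{16\beta}.$$

*Proof.* Let $F(y)=\frac12\|y-u\|^2-\frac12\|\bar y-u\|^2$ and $h=h(u,d)$. The point $y^\pm$ minimizes $F(y)\mp\langle d,B(y-\bar y)\rangle$ on $Y$. The two minimum values are nonpositive, and by convexity of $F$ their sum is at least $-2\langle d,h\rangle$. Each is therefore at least $-2K\|h\|\ge-K\tau/4$. Hence

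$$F(y)\ge K|\langle e,B(y-\bar y)\rangle|-K\tau/4\qquad\text{for all }y\in Y.\tag{19}$$

Both pieces of $\frac K2|s|$ are always $\varepsilon$-active, since $K\tau\le\varepsilon$. Step 1 thus minimizes a function $-\frac K2|s|+\frac{\beta+1}2(s-s_0)^2$ over $[-\tau,\tau]$, for some $s_0$. Because $K/(2\beta+2)\ge\tau$, every minimizer is an endpoint. So $|s^\nu|=\tau$ for all $\nu\ge1$.

Consider one iteration, mark the new values by primes, and write $a=B(y-\bar y)$. Then $s'e=a'+r'$ and $(s'-s)s'\ge0$. Testing the optimality condition for $s'$ against $0$, and that for $y'$ against $\bar y$, gives

$$\langle a'+r',\,z'+\beta(a'-a)\rangle\le K\tau/2,\tag{20}$$

$$F(y')+\tfrac12\|y'-\bar y\|^2+\langle y'-y,y'-\bar y\rangle\le\langle z',a'\rangle.\tag{21}$$

We use the Lyapunov function of the convex ADMM (see [1]), with a proximal term added:

$$W=\tfrac1{2\beta}\|z\|^2+\tfrac\beta2\|a\|^2+\tfrac12\|y-\bar y\|^2.$$

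Expanding squares shows that

$$\langle r',z'\rangle+\beta\langle a'+r',a'-a\rangle+\langle y'-y,y'-\bar y\rangle=W'-W+\tfrac\beta2\|r'+a'-a\|^2+\tfrac12\|y'-y\|^2.$$

Add (20) and (21). Using (19) and $|\langle e,a'\rangle|\ge\tau-\|r'\|$, we obtain

$$W'-W\le K\left(\|r'\|-\tau/4\right)-\tfrac12\|y'-\bar y\|^2.\tag{22}$$

Since $W\ge0$, summation proves the bound on the mean residual. Moreover, the right side of (22) is at least $-K\tau/8$ infinitely often. At those iterations,

$$K\tau/8+\tfrac12\|y^\nu-\bar y\|^2\le K\|r^\nu\|\le K\big(\tau+\|B\|\,\|y^\nu-\bar y\|\big).$$

These primal iterates are bounded and have residual at least $\tau/8$, so they have an infeasible accumulation point. ∎

**Theorem 6.2.** *Assumption* (A2) *holds if and only if, for every $(L,\sigma)$, there is $\underline\beta$ such that all primal accumulation points of all runs with $\beta>\underline\beta$, on all instances of type $(L,\sigma)$, are d-stationary. If* (A2) *fails, then for every $\beta\ge1$ there is a coercive two-block instance of type $(1,1)$ on which every run has an infeasible primal accumulation point.*

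*Proof.* Sufficiency is [8, Theorem 4.3]. Its threshold [8, (11)] is bounded in terms of $L$, $\sigma$, and the pair. If (A2) fails, Lemma 2.3(a) provides $d$ with $0<\|d\|^2\le4\beta\varepsilon$, and then $u$ with $32\beta\|h(u,d)\|\le\|d\|$. Apply Proposition 6.1. ∎

To measure the infeasibility, define

$$t_R(\beta)\triangleq\sup\left\{\|h\|\ :\ \|h\|\le\beta^{-1/2},\ \ \rho(y,h)>\beta\|h\|^2\text{ for some }y\in Y\cap R\mathbb B\right\},$$

with $\sup\emptyset=0$. A pair is smooth exactly when, for each $R$, this quantity vanishes for large $\beta$. Call a run *$R$-confined* if $\{x^\nu\}$ is bounded and $\|y^\nu\|\le R$ and $\|q^\nu\|\le R$ for all $\nu\ge1$.

**Theorem 6.3.** *Let $(B,Y)$ be nondegenerate, and let $R,L,\sigma>0$. There are positive constants $\gamma$, $R'$, and $\beta_0$ such that the following hold for $\beta\ge\beta_0$.*

(a) *Every $R$-confined run on an instance of type $(L,\sigma)$ satisfies*

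$$\limsup_{N\to\infty}\Big(\frac1N\sum_{\nu=1}^N\|r^\nu\|^2\Big)^{1/2}\le t_R(\gamma\beta).$$

(b) *If $t_R(64\beta)>0$, there is a coercive instance of type $(1,1)$ that has an $R'$-confined run and on which every run satisfies*

$$\liminf_{N\to\infty}\frac1N\sum_{\nu=1}^N\|r^\nu\|\ge t_R(64\beta).$$

*Proof.* (a) Put $G=\max(1,R)$, $\gamma=1/(2G\lambda^2)$, and $t=t_R(\gamma\beta)$. By (5) and Lemma 2.2, the multipliers $z^\nu$ with $\nu\ge1$ have a bound that depends only on $R$ and the pair. Hence $\lambda\|r^{\nu+1}\|=O(1/\beta)$, which is at most $(\gamma\beta)^{-1/2}$ for large $\beta$.

If $\lambda\|r^{\nu+1}\|>t$, then (7) holds, and so does (8). Otherwise $\|r^{\nu+1}\|\le t/3$, and we use the first claim of Lemma 4.2. In both cases,

$$\Psi^{\nu+1}-\Psi^\nu\le\beta\left(t^2-\|r^{\nu+1}\|^2\right).$$

The run is bounded, so $\Psi^\nu$ is bounded below. Summation proves (a).

(b) Choose $(y,h)$ in the definition of $t_R(64\beta)$ with $\|h\|\ge\frac12t_R(64\beta)$. For large $\beta$, Lemma 2.3(b) gives a witness $(u,d)$, bounded independently of $\beta$, with $h(u,d)=h$ and $K=\|d\|\ge32\beta\|h\|$. Proposition 6.1 applies for large $\beta$ and gives the lower bound $K/(16\beta)\ge2\|h\|\ge t_R(64\beta)$.

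It remains to show that the run starting at $(s,y,z)=(0,\bar y,0)$ is confined. If two consecutive $y$-iterates are within distance $1$ of $\bar y$, the corresponding vector $q$ is bounded independently of $\beta$. By Lemma 2.2, the new multiplier then has norm at most some constant $Z$ independent of $\beta$.

Suppose inductively that $\|y-\bar y\|\le1$ and $\|z\|\le Z$. Since $a'=s'e+(z-z')/\beta$, inequalities (19) and (21) give

$$\|y'-\bar y\|^2-\tfrac12-\tfrac{K\tau}4\le\langle z',a'\rangle\le\tfrac\beta4\left(\tau+Z/\beta\right)^2.$$

Both $K\tau$ and the right side are $O(1/\beta)$. For large $\beta$ we conclude that $\|y'-\bar y\|\le1$, and therefore $\|z'\|\le Z$. This completes the induction. ∎

**Example 2 (continued).** The bounds on $\rho$ for $Y_\alpha$ give $t_R(\beta)=\Theta(\beta^{-1/(1-\alpha)})$ for every $R>0$. Fix a sufficiently large radius $R$. Over all instances of type $(1,1)$ and all $R$-confined runs, the worst long-run mean residual is then $\Theta(\beta^{-1/(1-\alpha)})$ as $\beta\to\infty$. □

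## 7. Conclusions.

For the BCDM-ADMM with a fixed penalty, (A2) is exactly the condition for a threshold that is uniform over instances of a given type. Smoothness of $(B,Y)$ is exactly the condition for a threshold that may depend on a coercive instance and on the size of the starting point. The two conditions agree for polyhedra and cones, so any extension beyond (A2) must use curved sets. Example 2 shows that nondegeneracy and a continuously differentiable boundary are not enough.

The characterization concerns the full class (1). The single instance of Theorem 5.2 uses a nonseparable multiconvex term, and its bad starting point varies with $\beta$ in a bounded set. We have not determined whether smoothness remains necessary in Corollary 5.3 when $H$ is required to be separable, or when one starting point is fixed before $\beta$ is chosen.

## REFERENCES

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, *Distributed optimization and statistical learning via the alternating direction method of multipliers*, Found. Trends Mach. Learn., 3 (2011), pp. 1–122.

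[2] *Fixed-Parameter ADMM for Nonconvex Nonsmooth Optimization*, preprint, arXiv:2612.33172, 2026.

[3] W. Gao, D. Goldfarb, and F. E. Curtis, *ADMM for Multiaffine Constrained Optimization*, arXiv:1802.09592, 2018.

[4] M. Hong, Z.-Q. Luo, and M. Razaviyayn, *Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems*, SIAM J. Optim., 26 (2016), pp. 337–364.

[5] W. Kong and R. D. C. Monteiro, *Global Complexity Bound of a Proximal ADMM for Linearly-Constrained Nonseparable Nonconvex Composite Programming*, arXiv:2110.12502, 2021.

[6] G. Li and T. K. Pong, *Global convergence of splitting methods for nonconvex composite optimization*, SIAM J. Optim., 25 (2015), pp. 2434–2460.

[7] J.-S. Pang, M. Razaviyayn, and A. Alvarado, *Computing B-stationary points of nonsmooth DC programs*, Math. Oper. Res., 42 (2017), pp. 95–118.

[8] J.-S. Pang and M. Tao, *Decomposition methods for computing directional stationary solutions of a class of nonsmooth nonconvex optimization problems*, SIAM J. Optim., 28 (2018), pp. 1640–1669.

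[9] S. M. Robinson, *Local structure of feasible sets in nonlinear programming, Part II: Nondegeneracy*, Math. Programming Stud., 22 (1984), pp. 217–230.

[10] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[11] H.-J. M. Shi, S. Tu, Y. Xu, and W. Yin, *A Primer on Coordinate Descent Algorithms*, arXiv:1610.00040, 2016.

[12] A. Themelis and P. Patrinos, *Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results*, SIAM J. Optim., 30 (2020), pp. 149–181.

[13] Y. Wang, W. Yin, and J. Zeng, *Global convergence of ADMM in nonconvex nonsmooth optimization*, J. Sci. Comput., 78 (2019), pp. 29–63.

[14] X. Xie, L. Yang, and Q. Li, *Local Convergence Analysis of ADMM for Nonconvex Composite Optimization*, preprint, arXiv:2603.20751, 2026.

[15] J. Zhang and Z.-Q. Luo, *A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization*, SIAM J. Optim., 30 (2020), pp. 2272–2302.
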